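# Soft Candidates Estimation: The Cost of Near-Maximum-Likelihood Variance in Large Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many classes must be evaluated per example to train a $K$-class softmax model with asymptotic variance at most $1+\tau$ times that of the maximum likelihood estimator (MLE). The class probabilities $p_k$ are unknown, and the learner has only cheap upper bounds $u_k\ge p_k$, obtained for instance from a candidate set or a tree. The answer is
$$m_\tau=\mathbb E\sum_{k=1}^K(1-p_k)\frac{u_k}{u_k+\tau},$$
up to a factor $1+3\tau$. A sampling rule that we call *Soft Candidates Estimation* (SCE) attains the target variance in every parameter direction, using on average at most $(1+3\tau)m_\tau$ classes besides the label. With black-box access to the scores, no procedure using fewer than $m_\tau$ classes can guarantee the target, even if it is adaptive. Both bounds hold for every $K$, every $\tau>0$ and every choice of upper bounds. This turns the limiting efficiency guarantee of Candidates vs. Noises Estimation into a trade-off with a sharp constant. It also shows that high candidate coverage alone cannot guarantee low variance at a cost independent of $K$.

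## 1 Introduction

The softmax likelihood of one example involves the scores of all $K$ classes. When $K$ is large, training usually evaluates only a few of them, and the resulting estimator has larger variance than the MLE. We study how small this loss can be for a given number of evaluations.

One family of methods draws $m$ independent noise classes, as in Noise-Contrastive Estimation (NCE) [2]. For conditional models, Ma and Collins [3] prove that the variance of ranking NCE exceeds that of the MLE by $O(m^{-1/2})$. They obtain $O(m^{-1})$ for binary NCE in self-normalized models. The constants depend on the model and on the noise distribution. Even when the noise has the data distribution, the variance of NCE is inflated by the factor $1+1/m$ [4].

A second family uses a cheap auxiliary model to locate the likely classes [6, 7, 8]. Candidates vs. Noises Estimation (CANE), due to Han, Huang and Zhang [1], evaluates a candidate set exactly and represents the other classes by a sample. They show that CANE is asymptotically normal, and that its variance tends to that of the MLE as the probability that the candidates cover the label tends to one. Their result gives no rate. It also leaves open which classes should be evaluated, and whether another estimator could use them better.

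In this paper, we answer these questions. We describe what the auxiliary model knows by upper bounds $u_k$ on the class probabilities, and we include class $k$ with probability slightly above $u_k/(u_k+\tau)$. We prove that the variance is then at most $1+\tau$ times that of the MLE. We also prove a lower bound for all adaptive procedures, which matches the cost of this rule within a factor $\min\{2,1+3\tau\}$.

We then give a tree algorithm that draws the classes without enumerating them. Finally, we apply the bounds to class probabilities with a power-law tail $k^{-\nu}$, $\nu>1$. There the optimal excess variance has order $m^{-\nu}$, and we find its leading constant.

## 2 Soft Candidates Estimation

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. examples with labels in $\{1,\dots,K\}$, $K\ge2$. The model is
$$p_\theta(k|x)=\frac{e^{s_k(x,\theta)}}{\sum_{j=1}^Ke^{s_j(x,\theta)}},$$
and $p_k(x)=p_{\theta^*}(k|x)$ denotes the true class probability. We often omit the argument $x$.

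Fix inclusion probabilities $r_k(x)\in(0,1]$. For an example $(x,y)$, form a set $S$ that contains $y$ and contains each other class $k$ independently with probability $r_k(x)$. By Bayes' rule, the probability of label $k\in S$ given $(x,S)$ is proportional to $e^{s_k}/r_k$. We draw one set per example and let $\hat\theta$ maximize
$$\hat R_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{e^{s_{y_i}(x_i,\theta)}/r_{y_i}(x_i)}{\sum_{k\in S_i}e^{s_k(x_i,\theta)}/r_k(x_i)}.\tag{1}$$
This conditional likelihood is classical in discrete choice analysis [9, 10]. What is new here is the choice of $r_k$ and the proof that it is nearly optimal.

To see what $r_k$ should be, fix $x$ and consider the single score $s_k$. The full likelihood carries information $p_k(1-p_k)$ about it. Conditioning on $S$ leaves
$$\mathbb E\operatorname{Var}\big(\mathbb I(y=k)\mid S\big)\le\mathbb E\operatorname{Var}\big(\mathbb I(y=k)\mid\mathbb I(k\in S)\big)=\frac{p_k(1-p_k)\,r_k}{p_k+(1-p_k)r_k}.$$
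To retain a fraction $1/(1+\tau)$ of the information, we therefore need $r_k\ge p_k/(p_k+\tau)$. We will show that this requirement on individual classes is almost sufficient for all directions at once.

Computing $p_k$ requires all the scores, so we work with upper bounds. An *envelope* is a function $u(x)$, fixed before training, such that
$$p_k(x)\le u_k(x)\le1\quad\text{for all }k,\text{ almost surely.}$$
There are two basic examples.

- If a candidate set $\mathcal C_x$ has conditional probability at least $1-\varepsilon$, take $u_k=1$ on $\mathcal C_x$ and $u_k=\varepsilon$ elsewhere.
- If an auxiliary distribution $q(x)$ satisfies $p_k\le\kappa q_k$, take $u_k=\min\{1,\kappa q_k\}$. This holds with $\kappa=e^{2\Delta}$ when the auxiliary scores are within $\Delta$ of the true ones.

For a tolerance $\tau>0$, SCE maximizes Eq. (1) with
$$r_k=\min\Big\{1,\ c_\tau\frac{u_k}{u_k+\tau}\Big\},\qquad c_\tau=1+\frac{3\tau}{1+3\tau}.\tag{2}$$
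Classes with $u_k\gg\tau$ are included almost always and act as candidates. Classes with $u_k\ll\tau$ act as noises. To describe the cost, define
$$D_\tau(x)=\sum_{k}\frac{u_k}{u_k+\tau},\qquad m_\tau=\mathbb E_x\sum_{k}(1-p_k)\frac{u_k}{u_k+\tau}.\tag{3}$$
Then $\mathbb ED_\tau-1\le m_\tau\le\mathbb ED_\tau$. The quantity $D_\tau$ is an effective number of classes, of the same form as the effective dimension in kernel regression [11].

## 3 Properties

We use the regularity conditions of [1], with those on the parameter set and on nonsingularity made explicit. Write
$$F_x=\operatorname{Cov}\big(\nabla_\theta s_y(x,\theta^*)\mid x\big),\qquad F=\mathbb E_xF_x,\qquad H=\mathbb E\operatorname{Cov}\big(\nabla_\theta s_y(x,\theta^*)\mid x,S\big).$$

**Assumption A.** The parameter set is a compact convex subset of $\mathbb R^d$ with $\theta^*$ in its interior. The first three derivatives of the scores in $\theta$ are continuous and uniformly bounded. For each $\theta\ne\theta^*$, we have $p_\theta(\cdot|x)\neq p_{\theta^*}(\cdot|x)$ with positive probability. The matrix $F$ is nonsingular.

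A constant estimator has zero error at one parameter value, so arbitrary estimators must be compared over a neighborhood. Let $P_0$ be the law of $(x,y)$. A *path in direction $v$* is a family $dP_t\propto e^{tT(x,y)}dP_0$, with $T$ bounded, under which $y$ given $x$ has law $p_{\theta^*+tv}(\cdot|x)$ for small $t$. The input distribution, which is unknown to the learner, may change along the path.

The first result is standard, and we record it in the form we need.

**Theorem 1** (*Consistency and Asymptotic Normality*). *Under Assumption A, for any inclusion probabilities $r_k(x)\in(0,1]$, the matrix $H$ is nonsingular, $\hat\theta\to\theta^*$ in probability, and*
$$\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N(0,H^{-1}).$$
*Along any path, if $t_n=O(n^{-1/2})$, then $\sqrt n(\hat\theta-\theta^*-t_nv)$ has the same limit under $P_{t_n}$.*

The case $r_k\equiv1$ is the MLE, with variance $F^{-1}$. Our first main result compares the two variances in the positive semidefinite order.

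**Theorem 2** (*Low Statistical Variance*). *Let Assumption A hold.*

*(a) For any envelope and any $\tau>0$, SCE satisfies*
$$F^{-1}\preceq H^{-1}\preceq(1+\tau)F^{-1},\qquad\mathbb E|S\setminus\{y\}|\le c_\tau m_\tau\le\min\{2,1+3\tau\}\,m_\tau.$$

*(b) For arbitrary inclusion probabilities,*
$$H\succeq\mathbb E_x\frac{F_x}{1+2\max_kp_k(1/r_k-1)}.$$

The factor $1+\tau$ does not depend on $K$, on $d$, on the scores or on the conditioning of $F$. Part (b) covers upper bounds that are sometimes wrong: under Eq. (2) with any positive $u$, its denominator is at most $1+2\tau\max_kp_k/u_k$.

Next we show that the cost $m_\tau$ is necessary. For this we must specify what it means to evaluate a class. Write $x=(z,\phi_1,\dots,\phi_K)$. The envelope depends only on the side information $z$, and $s_k$ depends on $x$ only through $(z,\phi_k)$.

A *procedure* sees $z_i$, $y_i$ and $\phi_{i,y_i}$ for every example, together with a random seed. It then *probes* pairs $(i,k)$ with $k\ne y_i$, one at a time, and finally returns an estimate. A probe reveals $\phi_{i,k}$, and hence the whole function $\theta\mapsto s_k(x_i,\theta)$. Each decision may depend on everything seen so far, and all other computation is free. In particular, the procedure may revisit examples, learn its sampler and divide its probes unevenly among examples.

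Let $N$ be the total number of probes. Consider a scalar parameter with $\theta^*=0$ and a path in direction $1$. The procedure has *budget $m$* if
$$\limsup_{n\to\infty}\ \sup_{|t|\le L/\sqrt n}\mathbb E_tN/n\le m\quad\text{for every }L>0.$$
The *local risk* of its estimate $\tilde\theta$ is
$$\mathcal R=\sup_{L>0}\ \liminf_{n\to\infty}\ \sup_{|t|\le L/\sqrt n}\mathbb E_t\min\{n(\tilde\theta-t)^2,\,4L^2\}.$$
By Theorems 1 and 2, the MLE has $\mathcal R=F^{-1}$, while SCE has budget $c_\tau m_\tau$ and $\mathcal R\le(1+\tau)F^{-1}$.

**Theorem 3** (*Optimality Among All Procedures*). *Fix any distribution of $z$, any positive probability vector $p(z)$, any $u(z)$ with $p_k\le u_k\le1$, and any $\tau>0$. Define $m_\tau$ from these by Eq. (3). For every $0\le m<m_\tau$ and $\delta>0$, there are a model with binary features and scores*
$$s_k(x,\theta)=\log p_k(z)+\phi_k\,(\beta_k(z)+\theta),\qquad\theta^*=0,$$
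*and a path in direction $1$, with the following properties.*

*(i) Assumption A holds and $u$ is an envelope. The true class distribution equals $p(z)$ with probability at least $1-\delta$, and it never exceeds $p(z)$ in more than one coordinate.*

*(ii) Every procedure with budget $m$ has $\mathcal R>(1+\tau)F^{-1}$, even if it knows the model and the path.*

By (i), the value of Eq. (3) for the constructed model is within $\delta$ of the prescribed $m_\tau$. Thus Theorems 2 and 3 match within the factor $c_\tau$ for each envelope and near each class distribution.

We now specialize to the situation of [1], where only the coverage of the candidates is known.

**Corollary 1** (*Candidate Coverage*). *Let $1\le N_c<K$ and $0<\varepsilon<1$. Consider the models satisfying Assumption A in which a known set $\mathcal C_x$ of $N_c$ candidates has conditional probability at least $1-\varepsilon$.*

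*(a) Using the candidates and on average at most $N_n>0$ noises, SCE attains*
$$H^{-1}\preceq\Big(1+\frac{2K\varepsilon}{N_n}\Big)F^{-1}.$$

*(b) For every*
$$0\le m<\frac{N_c-1}{1+\tau}+(K-N_c)\frac{\varepsilon}{\varepsilon+\tau},$$
*there are such a model and a path on which every procedure with budget $m$ has $\mathcal R>(1+\tau)F^{-1}$.*

With $N_n=1$, part (a) gives the limiting guarantee of [1] with an explicit rate. Part (b) shows that the dependence on $K$ is unavoidable. For example, with 99% coverage, guaranteeing a variance within 10% of the MLE takes at least $(K-N_c)/11$ probes per example.

A cost independent of $K$ therefore requires some knowledge of the classes outside the candidate set. A constant-factor upper approximation is enough.

**Corollary 2** (*Cost Independent of $K$*). *Let Assumption A hold. Suppose $p_k\le\kappa q_k$ for an auxiliary distribution $q$, and let $u_k=\min\{1,\kappa q_k\}$. For every $\tau>0$, SCE uses on average at most $m_\tau+3\kappa$ classes besides the label.*

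*If moreover $q$ puts mass at least $1-\varepsilon$ on a set of $N_c$ candidates, where $\varepsilon>0$, then these candidates and on average at most $N_n$ noises suffice for*
$$H^{-1}\preceq\Big(1+\frac{2\kappa\varepsilon}{N_n}\Big)F^{-1}.$$

In this setting SCE is optimal up to an additive $3\kappa$ classes, and the gains from better candidates and from more noises multiply.

## 4 Algorithm

### 4.1 A General Procedure

**Algorithm 1** (SCE).

1. For each example, draw $S_i$ with the probabilities in Eq. (2).
2. Store the offsets $-\log r_k(x_i)$ for $k\in S_i$.
3. Maximize Eq. (1), keeping the sets and offsets fixed.

Step 3 is an ordinary softmax fit on the sets $S_i$. It is concave when the scores are linear in $\theta$. The gradient for example $i$ uses $|S_i|$ scores.

### 4.2 Tree Sampling Algorithm

A direct implementation of step 1 tosses $K$ coins. We can avoid this when $u_k=\min\{1,\kappa q_k\}$ and $q$ is a hierarchical softmax [5] on a balanced $b$-ary tree. Let $q(o)$ be the mass of the leaves below node $o$. Expanding a node gives the masses of its children in $O(b)$ operations. Call $o$ *heavy* if $\kappa q(o)\ge\tau/3$, and *light* otherwise.

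**Algorithm 2** (Tree sampling, for $\tau\le1$).

1. Set $S=\{y\}$. Starting from the root, expand every heavy internal node.
2. Add each heavy leaf $k$ to $S$ independently with probability $r_k$.
3. From each light child $o$ of a heavy node, start an independent Poisson number of random descents, with mean $4\kappa q(o)/\tau$. A descent ends at leaf $k$ with probability $q_k/q(o)$.
4. Accept each descent independently, with probability $-\tau\log(1-r_k)/(4u_k)$ if it ends at $k$. Add the accepted endpoints to $S$.

**Proposition 1.** *Algorithm 2 draws $S$ with exactly the law required by SCE, using $O(D_\tau(x)\,b\log_bK)$ operations in expectation.*

## 5 Application to Language Modeling

In a language model, $x$ is a context and the classes are words. Suppose an auxiliary model ranks the words for each context, and the word of rank $k$ has probability at most $Ak^{-\nu}$.

**Corollary 3** (*Power-Law Tails*). *Fix $A\ge1$ and $\nu>1$, and let the envelope at rank $k$ be $\min\{1,Ak^{-\nu}\}$. As $\tau\to0$ with $K\tau^{1/\nu}\to\infty$, the sufficient budget in Theorem 2 and the necessary budget in Theorem 3 are both*
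$$(1+o(1))\,\frac{\pi/\nu}{\sin(\pi/\nu)}\Big(\frac A\tau\Big)^{1/\nu}.$$

Thus for $1\ll m\ll K$, the smallest relative excess variance that can be guaranteed with $m$ classes is
$$(1+o(1))\,A\Big(\frac{\pi/\nu}{\sin(\pi/\nu)}\Big)^{\nu}m^{-\nu}.$$

For comparison, give ranking NCE $m$ independent noises from the true distribution $p(\cdot|x)$. Its information is the expected empirical covariance of $m+1$ i.i.d. score gradients, which is $\frac m{m+1}F$. Its relative excess variance is therefore exactly $1/m$. With $A=1$ and $\nu=2$, it needs 100 noises to come within 1% of the MLE. SCE needs fewer than 17 on average, for any vocabulary size, and it uses only the envelope.

## 6 Related Algorithms

CANE [1] is the closest earlier work. With one noise drawn per example, it is also a conditional likelihood, on the set formed by the candidates and one further class. The idea of spending computation on likely classes to approach the variance of the MLE comes from that paper. Barber and Botev [12] use Bernoulli sampling to approximate the normalizing sum, with probabilities based on class frequencies. Auxiliary sampling distributions are studied in [6, 7, 8], and Bamler and Mandt [7] identify the best noise distribution for a binary loss in the nonparametric limit. These works, like [3, 4], analyze particular objectives, whereas Theorem 3 covers all estimators and all sampling rules.

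Related questions arise in epidemiology. Counter-matching [13] uses cheap covariates to select informative controls, and Goldstein and Zhang [14] derive efficiency bounds under nested case-control sampling. Our lower bound uses the standard device of a least favorable path in which the covariate distribution also moves, as in the theory of missing covariates [15]. Here a single path is chosen to work against every adaptive design. The Jensen argument for Theorem 2(b) parallels the minorization bound for iterated importance resampling [16]. On its own it loses a factor of two in $\tau$, which Lemma 2 below removes.

Minimax estimation of a finite sum from a sample is studied in survey sampling [17, 18]. Wang and Li [19] give sharp worst-case covariance bounds for unbiased sparsification of a probability vector, and improve them on individual instances by keeping the heaviest coordinates. In that problem the probability vector is known. In ours, computing it is the expense to be avoided.

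## 7 Conclusion

We showed that a variance within a factor $1+\tau$ of the MLE requires $m_\tau$ classes per example besides the label, and that SCE attains it with at most $(1+3\tau)m_\tau$. The results concern correctly specified models, expected budgets and the limit $n\to\infty$. The lower bound treats the scores as black boxes, so it does not exclude faster methods that exploit the algebraic form of a particular model. The exact second-order term in the cost remains open.

# Supplementary Material

## A Proofs

### A.1 Useful Lemmas

In this subsection $x$ is fixed. For $f\in\mathbb R^K$, let
$$Q_r(f)=\mathbb E\operatorname{Var}(f_y\mid S),$$
where $S$ is drawn with inclusion probabilities $r$. We compare it with
$$\operatorname{Var}(f_y)=\sum_{k<l}p_kp_l(f_k-f_l)^2.$$
Put $a_k=p_k/r_k$ and $\gamma_k=a_k-p_k\ge0$. Let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables with means $r_1,\dots,r_K$.

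**Lemma 1.** *We have*
$$Q_r(f)=\sum_{k<l}p_kp_l\,h_{kl}\,(f_k-f_l)^2,\qquad h_{kl}=\mathbb E\frac1{a_k+a_l+\sum_{j\ne k,l}\xi_ja_j}.$$
*Moreover, $Q_r(f)\ge Q_{r'}(f)$ whenever $r\ge r'$ coordinatewise.*

*Proof.* Let $B(U)=\prod_{j\in U}r_j\prod_{j\notin U}(1-r_j)$ and $W(U)=\sum_{j\in U}a_j$. For $k\in U$,
$$P(y=k,S=U)=a_kB(U).$$
Hence $P(S=U)=W(U)B(U)$ and $P(y=k\mid S=U)=a_k/W(U)$. It follows that
$$Q_r(f)=\sum_{U\neq\emptyset}\frac{B(U)}{W(U)}\sum_{k<l,\ k,l\in U}a_ka_l(f_k-f_l)^2.$$
The sum of $B(U)/W(U)$ over sets containing $k$ and $l$ is $r_kr_lh_{kl}$. This proves the formula.

For monotonicity, draw $S'$ with probabilities $r'$. Obtain $S$ by adding each $j\notin S'$ independently with probability $(r_j-r_j')/(1-r_j')$. Then $(y,S)$ has the required law, and $y$ is independent of $S$ given $S'$. Therefore
$$\mathbb E\operatorname{Var}(f_y\mid S)\ge\mathbb E\operatorname{Var}(f_y\mid S,S')=\mathbb E\operatorname{Var}(f_y\mid S').\qquad\square$$

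**Lemma 2.** *For $k\ne l$, with $\mu=1+\gamma_k+\gamma_l$,*
$$\frac1{h_{kl}}\le\mu-\sum_{j\ne k,l}\frac{p_j\gamma_j}{\mu+\gamma_j-p_j}.$$

*Proof.* All sums below run over $j\ne k,l$. The variable $Z_j=\xi_ja_j-p_j$ equals $\gamma_j$ with probability $p_j/a_j$, and $-p_j$ with probability $\gamma_j/a_j$. Thus
$$\mathbb EZ_j=0,\qquad\mathbb EZ_j^2=p_j\gamma_j,\qquad\mathbb EZ_j^3=p_j\gamma_j(\gamma_j-p_j).$$
The denominator in $h_{kl}$ is $X=\mu+\sum_jZ_j>0$. Put
$$\lambda_j=\frac1{\mu+\gamma_j-p_j}>0,\qquad G=1-\sum_j\lambda_jZ_j.$$
By independence,
$$\begin{aligned}
\mathbb E[XG^2]&=\mu+\sum_j\big(\mu\lambda_j^2\,\mathbb EZ_j^2-2\lambda_j\,\mathbb EZ_j^2+\lambda_j^2\,\mathbb EZ_j^3\big)\\
&=\mu+\sum_jp_j\gamma_j\big(\lambda_j^2(\mu+\gamma_j-p_j)-2\lambda_j\big)=\mu-\sum_j\lambda_jp_j\gamma_j.
\end{aligned}$$
The Cauchy–Schwarz inequality gives $1=(\mathbb EG)^2\le\mathbb E[1/X]\,\mathbb E[XG^2]$, which is the claim. $\square$

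### A.2 Proof of Theorem 1

Let $\ell(\theta)=\log P_\theta(y\mid x,S)$ be a summand of Eq. (1). Its first three derivatives are bounded by Assumption A. So $\ell(\theta)-\ell(\theta^*)$ is bounded and Lipschitz on the parameter set. The law of large numbers on a finite net shows that its empirical mean converges uniformly in probability to
$$-\mathbb E\,\mathrm{KL}\big(P_{\theta^*}(\cdot|x,S)\,\big\|\,P_\theta(\cdot|x,S)\big).$$
For every $x$, the event $S=\{1,\dots,K\}$ has positive probability. On this event $P_\theta(\cdot|x,S)$ determines $p_\theta(\cdot|x)$. The limit is therefore a continuous function with unique maximizer $\theta^*$, and compactness gives consistency.

By Lemma 1 and $h_{kl}>0$, the equality $v^\top Hv=0$ implies $v^\top Fv=0$. So $H$ is nonsingular. At $\theta^*$,
$$\nabla\ell=\nabla s_y-\mathbb E[\nabla s_y\mid x,S],\qquad\mathbb E[\nabla\ell\,\nabla\ell^\top]=-\mathbb E\nabla^2\ell=H.$$
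With probability tending to one, $\hat\theta$ is interior and $\nabla\hat R_n(\hat\theta)=0$. Taylor expansion, with the bound on third derivatives, gives
$$\sqrt n(\hat\theta-\theta^*)=H^{-1}\frac1{\sqrt n}\sum_i\nabla\ell_i(\theta^*)+o_P(1).$$
The central limit theorem proves the first limit.

For a path, it suffices to treat subsequences on which $\sqrt n\,t_n\to c$. The log-likelihood ratio of the sample under $P_{t_n}$ to that under $P_0$ is
$$\frac c{\sqrt n}\sum_i(T_i-\mathbb ET)-\frac{c^2}2\operatorname{Var}(T)+o_P(1).$$
Differentiating the conditional law of $y$ at $t=0$ shows that $T-v^\top\nabla s_y$ is a function of $x$. Hence $\mathbb E[T\nabla\ell]=Hv$. The estimator and the log-likelihood ratio are thus jointly asymptotically normal, with covariance $cv$. By Le Cam's third lemma [20, Example 6.7], passing to $P_{t_n}$ shifts the limit of $\sqrt n(\hat\theta-\theta^*)$ by this covariance. This proves the last claim. $\square$

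### A.3 Proof of Theorem 2

For $v\in\mathbb R^d$, put $f_k=v^\top\nabla s_k(x,\theta^*)$. Then
$$v^\top Hv=\mathbb E_xQ_r(f),\qquad v^\top F_xv=\operatorname{Var}(f_y\mid x).$$
The law of total variance gives $H\preceq F$. Lemma 2 gives $1/h_{kl}\le1+2\max_j\gamma_j$, so Lemma 1 proves part (b).

For part (a), fix $x$. We compare SCE with smaller inclusion probabilities $r'$, chosen so that Lemma 2 gives the same bound for all pairs. They depend on the unknown $p$ and are used only in the proof. Set
$$\sigma=\frac\tau{c_\tau},\qquad M=1+3\sigma,\qquad\gamma_j'=\frac\sigma M(M-p_j),\qquad r_j'=\frac{p_j}{p_j+\gamma_j'}.$$
Primes denote quantities computed from $r'$. Since $0<\gamma_j'\le\sigma$, for distinct $j,k,l$ we have
$$0<1+\gamma_k'+\gamma_l'+\gamma_j'-p_j\le M-p_j.$$
The $j$th term subtracted in Lemma 2 is therefore at least $\sigma p_j/M$. Consequently,
$$\frac1{h'_{kl}}\le1+2\sigma-\frac\sigma M(p_k+p_l)-\frac\sigma M\sum_{j\ne k,l}p_j=1+2\sigma-\frac\sigma M=1+\sigma c_\sigma.$$
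Because $\sigma\le\tau$ and $c_\tau$ increases with $\tau$, the right side is at most $1+\tau$. Lemma 1 now gives
$$Q_{r'}(f)\ge\frac{\operatorname{Var}(f_y\mid x)}{1+\tau}.\tag{4}$$

We next check that $r'\le r$. We have
$$1-\frac\sigma M=\frac{1+2\sigma}{1+3\sigma}\ge\frac{1+3\sigma}{1+6\sigma}=\frac1{c_\sigma}\ge\frac1{c_\tau}.$$
It follows that
$$r_j'=\frac{p_j}{p_j(1-\sigma/M)+\sigma}\le c_\tau\frac{p_j}{p_j+\tau}\le c_\tau\frac{u_j}{u_j+\tau}.$$
Also $r'_j\le1$, so $r_j'\le r_j$. By the monotonicity in Lemma 1, Eq. (4) holds with $r$ in place of $r'$. Averaging over $x$ gives $H\succeq F/(1+\tau)$, and inversion gives the variance bound. Finally,
$$\mathbb E|S\setminus\{y\}|=\mathbb E_x\sum_k(1-p_k)r_k\le c_\tau m_\tau.\qquad\square$$

### A.4 Proof of Theorem 3

In the model below, at most one class of each example has a nonzero feature. We choose the frequencies of these features so that every probe adds the same amount to an upper bound on the information, whichever class is probed.

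**Step 1: the model.** Fix a small $\eta\in(0,1)$. Define the following functions of $z$:
$$\bar u_k=(1-\eta)u_k+\eta p_k,\qquad\alpha_k=\frac{\bar u_k+\tau}{1+\tau},\qquad w_k=\frac{\eta^2}{\alpha_k^2},\qquad e^{\beta_k}=\frac{\bar u_k(1-p_k)}{p_k(1-\bar u_k)}.$$
Then $p_k\le\bar u_k\le u_k$ and $1-\bar u_k\ge\eta(1-p_k)>0$. With $\Lambda=K(1+\tau)^2/\tau^2$, we also have $\sum_kw_k\le\Lambda\eta^2$.

Let $J\in\{0,1,\dots,K\}$ and $\phi_k=\mathbb I(J=k)$. Give $z$ its prescribed distribution, and set
$$P_0(J=0,y=l\mid z)=\rho\,p_l,\qquad P_0(J=k,y=l\mid z)=\rho\,w_k\,p_l\,e^{\beta_k\mathbb I(l=k)}\quad(k\ge1),$$
where $\rho=\rho(z)$ normalizes the total mass. Since
$$\sum_lp_le^{\beta_k\mathbb I(l=k)}=\frac{1-p_k}{1-\bar u_k}\le\frac1\eta,$$
we have $1/(1+\Lambda\eta)\le\rho\le1$.

The law of $y$ given $x$ is the stated model at $\theta=0$. If $J=0$, it is $p(z)$. If $J=k$, class $k$ has probability $\bar u_k$, and each class $l\neq k$ has probability $p_l(1-\bar u_k)/(1-p_k)\le p_l$. The Fisher information is
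$$F=\mathbb E_z\sum_kP_0(J=k\mid z)\,\bar u_k(1-\bar u_k)=\mathbb E_z\,\rho\sum_kw_k(1-p_k)\bar u_k>0.\tag{5}$$
The scores are affine in $\theta$ with slopes in $\{0,1\}$, and the probability of class $J$ is strictly increasing in $\theta$ when $J\ge1$. So Assumption A holds on $[-1,1]$, and property (i) holds for small $\eta$.

**Step 2: the path.** Let $T=0$ if $J=0$, and $T=\mathbb I(y=J)-\alpha_J$ otherwise. Then $|T|\le1$. Put $dP_t\propto e^{tT}dP_0$. Since $\alpha_J$ depends only on $x$, the conditional law of $y$ under $P_t$ is the model at $\theta=t$. For $k\ge1$ with $k\ne y$,
$$\frac{P_t(J=k\mid z,y)}{P_t(J=0\mid z,y)}=w_ke^{-t\alpha_k}.\tag{6}$$

**Step 3: the information available to a procedure.** Let $O$ be its transcript, consisting of the seed, the free observations, the probes and their answers. Relative to its law at $t=0$, the transcript has density
$$\frac{\mathbb E_0[e^{t\sum_iT_i}\mid O]}{(\mathbb E_0e^{tT})^n}.$$
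This density is positive and smooth in $t$, with locally bounded derivatives. Its Fisher information is
$$\mathcal I_n(t)=\operatorname{Var}_t\Big(\mathbb E_t\Big[\sum_iT_i\,\Big|\,O\Big]\Big).$$

Fix the seed and all pairs $(z_i,y_i)$. Then the $J_i$ are independent. By induction on the probes, a feasible transcript occurs exactly when all the features it records have their recorded values. This event is a product of conditions on the individual $J_i$. So given $O$, the $J_i$ remain independent, each conditioned only on $(z_i,y_i)$ and its own revealed features. The law of total variance yields
$$\mathcal I_n(t)=\sum_i\big(\operatorname{Var}_tT_i-\mathbb E_t\operatorname{Var}_t(T_i\mid O)\big)\le\sum_i\mathbb E_t\big(\mathbb E_t[T_i\mid O]\big)^2.\tag{7}$$
We split the right side into three cases.

*The label has feature one.* Here $J_i=y_i$ and $T_i$ is known. These events contribute $n\,\mathbb E_t[T^2\,\mathbb I(J=y)]$.

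*A probe finds a feature equal to one.* Let $E_{ik}$ be the event that $(i,k)$ is probed, which entails $k\ne y_i$. On $E_{ik}\cap\{J_i=k\}$, it is known that $T_i=-\alpha_k$. Fix the seed, all side information and labels, and all $J_{i'}$ with $i'\ne i$. When $k\ne y_i$, the runs with $J_i=k$ and with $J_i=0$ coincide until $(i,k)$ is probed. So $E_{ik}$ occurs in both runs or in neither. By Eq. (6),
$$\mathbb E_t\big[\alpha_k^2\,\mathbb I(E_{ik},J_i=k)\big]=\mathbb E_t\big[\alpha_k^2w_ke^{-t\alpha_k}\,\mathbb I(E_{ik},J_i=0)\big]\le e^{|t|}\eta^2P_t(E_{ik}).$$
Summing over $i$ and $k$, these events contribute at most $e^{|t|}\eta^2\,\mathbb E_tN$.

*All revealed features of example $i$ are zero.* Now $J_i=y_i$ is excluded and $J_i=0$ remains possible. By Eq. (6),
$$|\mathbb E_t[T_i\mid O]|\le P_t(J_i\ne0\mid O)\le e^{|t|}\Lambda\eta^2.$$
These events contribute at most $ne^{2|t|}\Lambda^2\eta^4$.

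Substituting into Eq. (7), a procedure with budget $m$ satisfies, for every $L$,
$$\limsup_n\sup_{|t|\le L/\sqrt n}\frac{\mathcal I_n(t)}n\le\mathcal I:=\mathbb E_0[T^2\,\mathbb I(J=y)]+\eta^2m+\Lambda^2\eta^4.\tag{8}$$

**Step 4: comparison with $F$.** Since $1-\alpha_k=(1-\bar u_k)/(1+\tau)$,
$$\mathbb E_0[T^2\,\mathbb I(J=y)]=\mathbb E_z\,\rho\sum_kw_kp_ke^{\beta_k}(1-\alpha_k)^2=\mathbb E_z\,\rho\sum_kw_k(1-p_k)\bar u_k\frac{1-\bar u_k}{(1+\tau)^2}.$$
Combine this with Eq. (5) and $w_k=\eta^2(1+\tau)^2/(\bar u_k+\tau)^2$. We obtain
$$\frac F{1+\tau}-\mathcal I=\eta^2\Big[\mathbb E_z\,\rho\sum_k(1-p_k)\frac{\bar u_k}{\bar u_k+\tau}-m-\Lambda^2\eta^2\Big].$$
As $\eta\to0$, the bracket tends to $m_\tau-m>0$. We can therefore fix $\eta$, independently of the procedure, so that (i) holds and $\mathcal I<F/(1+\tau)$.

**Step 5: from information to risk.** We use the van Trees inequality [21]. For a smooth family with Fisher information $\mathcal I_n(t)$, and a continuously differentiable prior density $g$ on a compact interval that vanishes at the endpoints, every estimator $\bar\theta$ satisfies
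$$\int\mathbb E_t(\bar\theta-t)^2g(t)\,dt\ge\Big(\int\mathcal I_n(t)g(t)\,dt+\int\frac{g'(t)^2}{g(t)}\,dt\Big)^{-1}.$$
Take $g(t)\propto\cos^2(\pi t\sqrt n/(2L))$ on $[-L/\sqrt n,L/\sqrt n]$. The last integral equals $n\pi^2/L^2$.

Let $\bar\theta$ be the projection of $\tilde\theta$ onto this interval. For $t$ in the interval,
$$n(\bar\theta-t)^2\le\min\{n(\tilde\theta-t)^2,4L^2\}.$$
With Eq. (8), this gives $\mathcal R\ge(\mathcal I+\pi^2/L^2)^{-1}$. Letting $L\to\infty$ yields $\mathcal R\ge\mathcal I^{-1}>(1+\tau)F^{-1}$. $\square$

### A.5 Proofs of the Corollaries

*Corollary 1.* For (a), take $u_k=1$ on $\mathcal C_x$ and $u_k=\varepsilon$ elsewhere. The expected number of sampled noises is at most $2K\varepsilon/\tau$. Apply Theorem 2 with $\tau=2K\varepsilon/N_n$.

For (b), take constant side information and a fixed set $\mathcal C$ of size $N_c$. Choose a positive $p$ with mass $\varepsilon'\le\varepsilon/2$ outside $\mathcal C$. Set $u_k=1$ on $\mathcal C$ and $u_k=\varepsilon-\varepsilon'$ elsewhere. By property (i), the model of Theorem 3 always puts mass at most $\varepsilon'+(\varepsilon-\varepsilon')=\varepsilon$ outside $\mathcal C$. Moreover,
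$$m_\tau=\frac{N_c-1+\varepsilon'}{1+\tau}+(K-N_c-\varepsilon')\frac{\varepsilon-\varepsilon'}{\varepsilon-\varepsilon'+\tau},$$
which exceeds $m$ for small $\varepsilon'$. $\square$

*Corollary 2.* We have $\tau m_\tau\le\mathbb E\sum_ku_k\le\kappa$, so $c_\tau m_\tau\le m_\tau+3\kappa$. The inclusion probabilities outside the candidate set sum to at most $2\kappa\varepsilon/\tau$. Apply Theorem 2 with $\tau=2\kappa\varepsilon/N_n$. $\square$

*Corollary 3.* Put $k_0=(A/\tau)^{1/\nu}$. Without the truncation of the envelope at one, $D_\tau$ would be $\sum_{k\le K}(1+(k/k_0)^\nu)^{-1}$. The truncation lowers at most $A^{1/\nu}$ terms, each by at most one. Comparing the sum with an integral gives
$$0\le k_0\int_0^{K/k_0}\frac{ds}{1+s^\nu}-D_\tau\le1+A^{1/\nu}.$$
The integral increases to $(\pi/\nu)/\sin(\pi/\nu)$ as $K/k_0\to\infty$. The claim follows from $k_0\to\infty$, $D_\tau-1\le m_\tau\le D_\tau$ and $c_\tau\to1$. For the example in Section 5, the same inequality bounds the cost by $1.03\cdot10\cdot\pi/2<17$. $\square$

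### A.6 Proof of Proposition 1

The root is heavy because $\kappa\ge1$ and $\tau\le1$. Each light leaf lies in the subtree of exactly one light child of a heavy node. For such a leaf, $u_k=\kappa q_k<\tau/3$, so $r_k\le2u_k/(u_k+\tau)<1/2$. Hence
$$-\log(1-r_k)\le2r_k\le4u_k/\tau,$$
and the acceptance probability in step 4 is at most one.

By Poisson thinning, the numbers of accepted descents ending at the light leaves are independent Poisson variables with means $-\log(1-r_k)$. Each light leaf is therefore added independently with probability $r_k$. Step 2 does the same for heavy leaves, so $S$ has the required law.

For the cost, note that the envelope values below a heavy node $o$ sum to at least $\min\{1,\kappa q(o)\}\ge\tau/3$. The function $s\mapsto s/(s+\tau)$ is increasing and subadditive, so these leaves contribute at least $1/4$ to $D_\tau$. Thus $D_\tau\ge1/4$, and each level of the tree has at most $4D_\tau$ heavy nodes.

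Each Poisson variable in step 3 has mean at most $4/3$ and takes constant expected time to draw. The expected number of descents is
$$\sum_{k\text{ light}}\frac{4u_k}\tau\le\frac{16}3D_\tau.$$
Each expansion costs $O(b)$ operations. Each descent, and the computation of $r_y$, costs $O(b\log_bK)$. Adding these costs proves the bound. $\square$
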